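# How Many Rehearsals? The Scenario Complexity of Selecting Alternates for Citizens' Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Citizens' assemblies retain *alternates* to restore representation when panelists drop out. Assos, Baharav, Flanigan and Procaccia choose $a$ alternates from a pool of $n$ by solving an integer program over sampled dropout scenarios. They show that $O(a\log n/\varepsilon^2)$ scenarios suffice and that the underlying dimension bound is tight. We determine how far this guarantee can be improved for the linear loss. For $1/\mathrm{poly}(a)\le\varepsilon\le1/\log^2a$, the optimal number of scenarios is $\Theta\big(a\log(n/a)/(\varepsilon^2\log^2a)\big)$ whenever $2a\le n\le 2^{a/\mathrm{polylog}\,a}$. For larger pools it stops growing, and equals $a^2/\varepsilon^2$ up to polylogarithmic factors. Independent sampling attains both bounds. The lower bound holds for every method that generates and weights scenarios without inspecting the pool. Its proof builds quotas that make the replacement set act as a probabilistically checkable proof.

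## 1 Introduction

A *citizens' assembly* is a randomly selected panel that deliberates on a policy question. Its claim to speak for the population rests on *quotas*, which bound the number of panelists from each demographic group. When panelists drop out, the quotas can fail. Organizers therefore recruit *alternates*, whom they must choose before knowing who will be missing.

Assos et al. [2025] gave an algorithm for this choice, ERM-Alts. It samples dropout sets, or *scenarios*, and solves an integer linear program (ILP) for the alternates that do best on the sample. Each scenario adds a block of integer variables to the ILP, so the number of scenarios is the main resource to conserve.

**State-of-the-art: counting alternate sets.** There are at most $e^H$ alternate sets, where $H:=a\ln(en/a)$, so $O(H/\varepsilon^2)$ scenarios give error $\varepsilon$. Assos et al. also show that the pseudodimension of the problem can be of order $a\log n$, which suggests that little room remains. However, pseudodimension ignores the scale of the loss and the independence of dropouts. It also says nothing about choosing scenarios more cleverly, for instance by stratification or quasi-Monte Carlo.

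> ***Research question:*** *How few scenarios suffice to select near-optimal alternates, and can any way of generating them beat independent sampling?*

**Problem setup.** We study the *linear loss*, the expected relative violation of a quota after replacements are seated, averaged over quotas. This is the loss that Assos et al. find to be robust to mis-estimated dropout probabilities. A *scenario generator* sees the panel, the quotas and the dropout probabilities, and outputs a weighted list of scenarios for the ILP.

**Key challenge.** An upper bound must work for every pool, although evaluating an alternate set on even one scenario is NP-hard. A lower bound faces the opposite obstacle. The linear loss is an average, so a replacement set may violate a few quotas almost for free. Any construction that relies on individual quotas being obeyed loses its effect.

**Approach: *low-dimensional approximation* and *checkable proofs*.** For the upper bounds, we approximate the losses of all alternate sets by much smaller classes of functions. For the lower bound, we let some alternates carry data and let the others spell out a proof about that data. The quotas check the proof, and a false proof violates many of them.

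**Contributions.** We answer the research question through the following results.

In **Section 3**, we give two improved guarantees for ERM-Alts. The first replaces $H/\varepsilon^2$ by $H/(\varepsilon^2\log^2H)+H/\varepsilon$. The second, $a^2\log^2(1/\varepsilon)/\varepsilon^2$, does not depend on the pool, the panel or the number of features. We also show that $O(\log n/\varepsilon^2)$ scenarios suffice when all upper quotas are $\Omega(a)$.

In **Section 4**, we prove our main result, a lower bound for all scenario generators. For $1/\mathrm{poly}(a)\le\varepsilon\le1/\log^2a$ and $2a\le n\le2^{a/\mathrm{polylog}\,a}$, it shows that the optimal number of scenarios is
$$\Theta\!\left(\frac{a\log(n/a)}{\varepsilon^2\log^2a}\right).$$
For example, when $n=a^2$ the answer is $a/(\varepsilon^2\log a)$, whereas the previous bound was $a\log a/\varepsilon^2$. For larger pools, the lower bound matches $a^2/\varepsilon^2$ up to polylogarithmic factors. Removing $n$ from the guarantee thus costs a second factor of $a$.

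In **Section 5**, we discuss extensions and the parameter ranges that remain open.

**Related work.** Algorithms for selecting the panel itself were developed by Flanigan et al. [2021]. Gambhir et al. [2025] select panels that withstand correlated dropouts, using a minimax method in place of sampling. The $H/\varepsilon^2$ bound is an instance of the classical guarantee for sample average approximation [Kleywegt et al. 2002]. Liu and Tong [2024] avoid such counting terms for convex programs, but our problem is not convex.

We borrow several techniques. The coupling in Lemma 3.2 is an explicit form of the stochastic covering property of Pemantle and Peres [2014], which Adamczak and Polaczyk [2021] used to prove weighted bounded-difference inequalities. Lemma 3.3 is a weighted low-degree approximation in the tradition of Linial et al. [1993]. Theorem 3.5 combines Maurey's sampling method [Pisier 1981] with a union bound over witnesses, as in Klauck's [2003] bounds on Merlin–Arthur communication. Our lower bound uses PCPs of proximity [Ben-Sasson et al. 2006; Dinur and Reingold 2006]. Drucker [2011] earlier applied these to constraint systems with random inputs, to prove computational hardness.

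## 2 Model

We use the model of Assos et al. An instance has a ***panel*** $K$ of size $k$, a disjoint ***pool*** $N$ of size $n$, and an ***alternates budget*** $a$. Every agent has one value for each of several features. We identify each feature-value with the ***group*** $G$ of agents who have it, and write $FV$ for the list of groups. Group $G$ has integer ***quotas*** $0\le l_G\le u_G$ with $u_G\ge1$, and $K$ satisfies all quotas.

**Dropouts.** Panelist $i$ drops out independently with probability $\rho_i\in[0,1]$. The resulting ***dropout set*** $D$ has distribution $\mathcal D_\rho$. A dropout set is *possible* if it has positive probability.

**Evaluating an alternate set.** The linear deviation of a set of agents $S$ is
$$dev(S):=\frac1{|FV|}\sum_{G\in FV}\frac{(l_G-|S\cap G|)_++(|S\cap G|-u_G)_+}{u_G}.$$
For an alternate set $A\subseteq N$ with $|A|=a$, let
$$h_A(D):=\min_{R\subseteq A,\ |R|\le|D|}dev\big((K\setminus D)\cup R\big),\qquad L(A;\mathcal D):=\mathbb E_{D\sim\mathcal D}\,h_A(D).$$
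The ***regret*** of $A$ is $L(A;\mathcal D_\rho)-\min_{A'}L(A';\mathcal D_\rho)$. Taking $R=\emptyset$ shows that $h_A\in[0,1]$.

Assos et al. omit the factor $1/|FV|$. Their sample bound uses the pseudodimension of $[0,1]$-valued functions, so we read it on our scale. Some normalization is necessary, since duplicating every feature doubles the unnormalized regret without changing $n$ or $a$.

**Influence.** The ***influence*** of an agent $i$ is $w_i:=\frac1{|FV|}\sum_{G\ni i}1/u_G\le1$. Adding or removing $i$ changes $dev$ by at most $w_i$. Since $|K\cap G|\le u_G$ for all $G$, we have $\sum_{i\in K}w_i\le1$, as Assos et al. also observe. Reusing an optimal replacement set gives, for $i,j\in K\setminus D$,
$$h_A(D\cup\{i\})\le h_A(D)+w_i,\qquad |h_A(D\cup\{i\})-h_A(D\cup\{j\})|\le w_i+w_j.\tag{1}$$

**Generating scenarios.** A ***scenario generator*** is a randomized procedure that sees $\varepsilon$ and the whole instance except the pool members' feature-values. It outputs a probability distribution $\hat{\mathcal D}$ on at most $s$ possible dropout sets. It is ***$\varepsilon$-accurate*** if, on every instance with parameters $n$ and $a$, with probability at least $2/3$ every minimizer of $L(\cdot\,;\hat{\mathcal D})$ has regret at most $\varepsilon$.

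Let $s^*(n,a,\varepsilon)$ be the least $s$ for which such a generator exists. ERM-Alts uses the empirical distribution of $s$ independent samples. Let $s_{\rm ERM}(n,a,\varepsilon)\ge s^*(n,a,\varepsilon)$ be the sample size from which it is $\varepsilon$-accurate.

Throughout, $H=a\ln(en/a)$ and $\log$ is base 2. The standard probabilistic inequalities we use by name appear in Boucheron et al. [2013].

## 3 Improved sample complexity bounds for ERM-Alts

For a function $g$, let $\Delta(g)$ be its sample mean minus its expectation. The regret of any empirical minimizer is at most $2\max_A|\Delta(h_A)|$. By McDiarmid's inequality, this maximum exceeds its mean by at most $\sqrt{\ln(1/\delta)/2s}$ with probability at least $1-\delta$. It therefore suffices to bound $\mathbb E\max_A|\Delta(h_A)|$.

### 3.1 Saving a squared logarithm

**Theorem 3.1 (Bound under independent dropouts).** *ERM-Alts has regret at most $\varepsilon$ with probability at least $1-\delta$ once $s$ exceeds a constant times*
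$$\frac{H}{\varepsilon^2\log^2(2H)}+\frac H\varepsilon+\frac{\log(1/\delta)}{\varepsilon^2}.$$

The proof uses two lemmas, proved in Appendix A. The first handles the constraint $|R|\le|D|$, which prevents a two-sided version of the first inequality in (1). Number the panelists with $0<\rho_i<1$ as $1,\dots,r$, so that $w_1\ge\dots\ge w_r$.

**Lemma 3.2 (Lifting).** *There is a map $D(\cdot)$ on $(0,1)^{r+1}$ that sends a uniform point $U=(U_0,\dots,U_r)$ to a sample from $\mathcal D_\rho$ and has the following property. For every $A$, with the other coordinates fixed, $\bar h_A(U):=h_A(D(U))$ has total variation at most $3$ in $U_0$ and at most $2w_i$ in $U_i$ for $i\ge1$.*

**Lemma 3.3 (A common subspace).** *For every $T>0$ there is a subspace $V\subseteq L^2((0,1)^{r+1})$ of dimension at most $e^{5\sqrt T}$ such that every $\bar h_A$ is within squared distance $17/T$ of $V$.*

*Proof of Theorem 3.1.* View the scenarios as images of independent uniform points. Take $T=(\ln(2H)/10)^2$, so that $\dim V\le\sqrt{2H}$. Let $g_A$ be the projection of $\bar h_A$ onto $V$, clipped to $[0,1]$.

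The projections lie in the unit ball of $V$, whose Rademacher complexity is at most $\sqrt{\dim V/s}$. Clipping is 1-Lipschitz, so symmetrization and contraction give
$$\mathbb E\max_A|\Delta(g_A)|\le4\sqrt{\dim V/s}.$$
Each residual $\bar h_A-g_A$ is bounded by 1 and has second moment at most $17/T$. There are at most $e^H$ residuals, so Bernstein's maximal inequality gives
$$\mathbb E\max_A|\Delta(\bar h_A-g_A)|=O\big(\sqrt{H/(Ts)}+H/s\big).$$
Since $\sqrt{2H}=O(H/T)$, the theorem follows. ∎

The same lifting gives a larger saving when quotas are large.

**Proposition 3.4 (Large quotas).** *If $u_G\ge u$ for all $G$, then $O\big((H/u+\log(2/\delta))/\varepsilon^2\big)$ samples suffice.*

*Proof.* Here $w_i\le1/u$, so $\sum_{i\in K}w_i^2\le1/u$. Let $g_A=\mathbb E[\bar h_A\mid U_0]$. Given $U_0$, the residual $\bar h_A-g_A$ is centered and has bounded differences $2w_i$. It is therefore subgaussian with variance proxy $1/u$, and the residuals contribute $O(\sqrt{H/(us)})$. Each $g_A$ has total variation at most 3. Hence $|\Delta(g_A)|$ is at most three times the Kolmogorov distance between the empirical and true laws of $U_0$, which has mean $O(1/\sqrt s)$. ∎

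### 3.2 Removing the dependence on the pool

**Theorem 3.5 (Pool-free bound).** *For any dropout distribution, even a correlated one, $O\big((a^2\log^2(2/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ samples suffice.*

*Proof.* We summarize each $A$ by a short sketch. Fix $D$ and $G$, and put $c=|(K\setminus D)\cap G|\le u_G$. If $t$ replacements belong to $G$, the term of $G$ in the deviation equals $t/u_G+\psi_G(D,t)$, where
$$\psi_G(D,t):=\frac{(l_G-c-t)_+-\min\{t,u_G-c\}}{u_G}\in[-1,1].$$
Thus, with $G$ uniform in $FV$,
$$dev\big((K\setminus D)\cup R\big)=\sum_{j\in R}w_j+\mathbb E_G\,\psi_G(D,|R\cap G|).\tag{2}$$

Fix $\beta\in(0,1)$ and a distribution $Q$ on dropout sets. Draw $q=\lceil160a/\beta^2\rceil$ groups independently and uniformly. The *sketch* of $A$ lists, for each of its members, which sampled groups contain it and its influence rounded down to a multiple of $\beta/4a$. There are at most $2^{aq}(4a/\beta+1)^a=e^{O(a^2/\beta^2)}$ sketches.

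Define $\tilde h_A$ like $h_A$, but use rounded influences and the average over sampled groups in (2). Given the sampled groups, $\tilde h_A$ depends only on the sketch. Also $|h_A(D)-\tilde h_A(D)|\le\beta/4+E_A(D)$, where $E_A(D)$ is the largest sampling error over the $2^a$ subsets $R$. Hoeffding's inequality gives $\Pr[E_A(D)>x]\le2^{a+1}e^{-qx^2/2}$. Integrating,
$$\mathbb E\,E_A(D)^2\le5a/q\le\beta^2/32.$$
By Markov's inequality, $\|h_A-\tilde h_A\|_{L^2(Q)}\le\beta/2$ with probability at least $1/2$.

Now take any family of functions $h_A$ with pairwise $L^2(Q)$ distances greater than $\beta$. Some choice of groups achieves this approximation for at least half of them, and those functions have distinct sketches. The logarithm of the covering number at scale $\beta$ is therefore $O(a^2/\beta^2)$ for every $Q$. Dudley's entropy integral, truncated at scale $\beta_0\le1/2$, gives
$$\mathbb E\max_A|\Delta(h_A)|=O\big(\beta_0+a\log(1/\beta_0)/\sqrt s\big).$$
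Take $\beta_0$ to be a small constant times $\varepsilon$. ∎

## 4 A lower bound for every scenario generator

Both savings above come from simple features of the loss. We now show that little else can be saved.

**Theorem 4.1 (Main lower bound).** *There are constants $c,C>0$ such that the following holds for all sufficiently large $a$. Let $n\ge2a$, $\varepsilon\in(0,1)$ and $\Lambda=\log(a/\varepsilon)$. If $\varepsilon\le c/\Lambda$ and $2\Lambda^C\le a$, then*
$$s^*(n,a,\varepsilon)\ \ge\ c\cdot\frac{a\,\min\{\log(n/a),\ a/\Lambda^C\}}{\varepsilon^2\Lambda^2}.$$

### 4.1 Simulating maximum coverage

Let $\Phi(\tau,x)$ be a Boolean circuit with $\tau\in\{0,1\}^b$, $x\in\{0,1\}^d$ and $b\ge d$. Let $Z$ be its size, counting inputs. Say that the *description* $\tau$ *covers* the point $x$ if $\Phi(\tau,x)=1$.

**Lemma 4.2 (Coverage simulation).** *There are an integer $J=O(dZ\log^{C'}Z)$, with $C'$ an absolute constant, and a number $\eta=\Theta(1/d)$, $\eta\le1$, such that for every $a>J$ one can construct:*

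- *a panel, binary features, quotas and dropout probabilities;*
- *$J$ agents, called helpers;*
- *a feature vector for each $\tau$, whose holders are called candidates with description $\tau$.*

*Every possible dropout set is either a roll call or a query at some point $x$, and each point is queried with probability $2^{-d-1}$. For a set $A$ of $a$ agents, each a helper or a candidate, let $miss_A(D)$ indicate that $D$ queries a point covered by no candidate in $A$. Then:*

1. *$h_A(D)\ge\eta\cdot miss_A(D)$ for every possible $D$, with equality if $A$ contains all helpers.*
2. *If $A$ omits $t$ helpers, then $L(A;\mathcal D_\rho)\ge\eta\big(\frac t{2J}+\mathbb E\,miss_A(D)\big)$.*

The proof is in Appendix B.1. At a high level, $d$ panelists spell out $x$ by staying or leaving. A replacement set contains one candidate, together with helpers that encode a proof that this candidate covers $x$. Lying about a single bit of $x$ can only be charged $O(1/d)$, because the panelists' influences sum to at most one. This is the source of the squared logarithm.

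### 4.2 Hiding the optimal alternate set

*Proof of Theorem 4.1.* We build a random pool in which many mediocre candidates compete with a few slightly better ones.

**Instance construction.** Let $p\ge2$ be the largest even integer with $3^{p-2}\le n/2a$ and $p\le a/\Lambda^C$. Then $p=\Omega(\min\{\log(n/a),a/\Lambda^C\})$. Put $B=3^{p-2}$. Let $Y$ be the field with $2^{\lceil6\Lambda\rceil}$ elements. We read its elements as binary integers, so that addition is bitwise XOR.

A point is a pair $(z,y)$, with an *address* $z\in\{0,1\}^{\lceil\log a\rceil}$ and $y\in Y$. A description consists of an address, a polynomial $P$ over $Y$ of degree less than $2p$, and a threshold. It covers $(z,y)$ if its address is $z$ and $P(y)$ is below its threshold. Its *density* is the fraction of $y\in Y$ that it covers at its address.

Here $d=\Theta(\Lambda)$, and Horner's rule gives $Z=O(p\Lambda^2)$. Apply Lemma 4.2. With $C=C'+4$ we get $J=O(a/\Lambda)\le a/2$. Each address is queried with the same probability $\xi\in(\frac1{4a},\frac1{2a}]$.

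Let $\theta$ be the power of two in $[10^5\varepsilon/\eta,\ 2\cdot10^5\varepsilon/\eta)$. Then $\theta=\Theta(\varepsilon\Lambda)$, and $\varepsilon\le\theta\le1/80$ if $c$ is small enough. Fix $M=a-J\ge a/2$ addresses. The pool contains the helpers and, at each of these addresses:

- one *special* candidate, with threshold $(\frac12+\theta)|Y|$;
- $B$ *ordinary* candidates, with threshold $\frac12|Y|$.

All polynomials are independent and uniformly random. So far the pool has $a+MB\le n$ members, and we fill it with copies of an ordinary candidate. The generator's input does not depend on the polynomials.

**Favorable addresses.** Let $m=\lfloor p/(6400\theta^2)\rfloor\ge p$. Fix any $\hat{\mathcal D}$ with at most $am/4$ scenarios, and let $W_z$ be the weight it puts on queries at address $z$. Call one of the $M$ addresses *favorable* if its special candidate covers weight at most $(\frac12+4\theta)W_z$, while one of its ordinary candidates covers weight at least $(\frac12+5\theta)W_z$. The next lemma is proved in Appendix B.2.

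**Lemma 4.3.** *With probability $1-o(1)$ as $a\to\infty$, both of the following hold.*

1. *Every special candidate has density at least $\frac12+\frac{3\theta}4$, and every ordinary candidate has density at most $\frac12+\frac\theta4$.*
2. *At least $a/600$ addresses are favorable.*

Assume both events hold. We show that some minimizer of $L(\cdot\,;\hat{\mathcal D})$ has regret greater than $\varepsilon$.

**Sets of low regret.** Let $A^\circ$ consist of all helpers and all special candidates, so $|A^\circ|=a$. Suppose $A$ omits $t$ helpers and $r$ special candidates. It then contains $t+r$ ordinary candidates. The special candidates cover disjoint sets, and $A$ covers at most the sum of what its candidates cover. Since $1/2J\ge2\xi$, Lemma 4.2 gives
$$L(A;\mathcal D_\rho)-L(A^\circ;\mathcal D_\rho)\ \ge\ \eta\xi\Big[2t+r\big(\tfrac12+\tfrac{3\theta}4\big)-(t+r)\big(\tfrac12+\tfrac\theta4\big)\Big]\ \ge\ \eta\xi\Big(t+\frac{r\theta}2\Big).$$
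Because $\varepsilon\le10^{-5}\theta\eta$ and $\xi>1/4a$, every set of regret at most $\varepsilon$ satisfies
$$t\le\theta a/25000\qquad\text{and}\qquad r\le a/12500.\tag{3}$$

**An exchange argument.** Suppose $A$ is a minimizer with regret at most $\varepsilon$. At all but $t+2r\le a/5000$ of the $M$ addresses, the special candidate is the only candidate in $A$. Let $\mathcal Z$ be the set of favorable addresses with this property. Then $|\mathcal Z|\ge a/1000$, and so $t\le\theta|\mathcal Z|/2$.

Form $A'$ from $A$ as follows. Remove the special candidates at all addresses in $\mathcal Z$, and add the $t$ missing helpers. At each address in $\mathcal Z$, except the $t$ of smallest weight, add the ordinary candidate that makes it favorable. Then $|A'|=a$.

Let $W=\sum_{z\in\mathcal Z}W_z$. The $t$ lightest addresses have total weight $W_0\le\theta W/2$. The weight covered under $\hat{\mathcal D}$ therefore increases by at least
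$$\theta(W-W_0)-W_0\ \ge\ \theta(1-\theta)W/2\ \ge\ 0.\tag{4}$$
Since $A'$ contains all helpers, part 1 of Lemma 4.2 gives $L(A';\hat{\mathcal D})\le L(A;\hat{\mathcal D})$. So $A'$ is also a minimizer. It omits at least $a/1000$ special candidates, so by (3) its regret exceeds $\varepsilon$.

**Conclusion.** Every fixed $\hat{\mathcal D}$ with at most $am/4$ scenarios fails on the random pool with probability $1-o(1)$. By averaging, every generator of this size fails with probability $1-o(1)$ on some fixed pool. Hence $s^*>am/4=\Omega(ap/(\varepsilon^2\Lambda^2))$. ∎

For ERM-Alts, the failure is not caused by tie-breaking. If $12a\ln a\le s\le am/4$, all addresses are queried with probability $1-o(1)$. The gain in (4) is then strictly positive, so *every* minimizer has regret greater than $\varepsilon$.

### 4.3 Tight bounds

**Corollary 4.4 (Scenario complexity).** *Fix $\kappa\ge1$. Let $a$ be sufficiently large, $n\ge2a$, and $a^{-\kappa}\le\varepsilon\le1/\log^2a$. With constants depending only on $\kappa$:*

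1. *If $n\le2^{a/\log^Ca}$, then $s^*$ and $s_{\rm ERM}$ are both $\Theta\big(a\log(n/a)/(\varepsilon^2\log^2a)\big)$.*
2. *Otherwise, both are $\Omega\big(a^2/(\varepsilon^2\log^{C+2}a)\big)$ and $O(a^2\log^2a/\varepsilon^2)$.*

*Proof.* Here $\Lambda=\Theta(\log a)$, so Theorem 4.1 gives the lower bounds. Theorem 3.1 gives the first upper bound, since $H\ge a$, $H=\Theta(a\log(n/a))$ and $H/\varepsilon\le H/(\varepsilon^2\log^2a)$. Theorem 3.5 gives the second. ∎

## 5 Discussion

In the range of Corollary 4.4(1), no scheme for choosing and weighting scenarios improves on independent sampling by more than a constant factor in the worst case, unless it examines the pool. These results are asymptotic. Their constants are large, and our hard instances have many features and small quotas. Proposition 3.4 indicates that instances with large quotas are much easier.

**Extensions of our bounds.** All results also hold without the constraint $|R|\le|D|$, which is inactive in our hard instances. Theorem 3.1 uses only (1) and the number of alternate sets. It therefore applies to any family of at most $e^H$ functions from independent bits to $[0,1]$ that share bounded-difference constants summing to at most one.

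**Future work: the remaining ranges.** A polylogarithmic gap remains for exponentially large pools. We also do not determine the optimal constant-factor rate when $\varepsilon$ exceeds $1/\log^2a$ or is superpolynomially small. In particular, Theorem 4.1 does not cover constant $\varepsilon$.

**Future work: generators that see the pool.** Our lower bound hides the good candidates from the generator. It would be interesting to know whether an efficient generator that examines the pool can produce smaller ILPs.

## A Supplemental Materials from Section 3

### A.1 Proof of Lemma 3.2

Panelists with $\rho_i\in\{0,1\}$ are placed in or out of $D$ permanently. For the others, let $X_i$ indicate that $i$ drops out, let $S_i=X_i+\dots+X_r$, and put $q_i(t)=\Pr[X_i=1\mid S_i=t]$. Then $q_i(0)=0$ and $q_i(r-i+1)=1$. In between,
$$\frac{q_i(t)}{1-q_i(t)}=\frac{\rho_i}{1-\rho_i}\cdot\frac{\Pr[S_{i+1}=t-1]}{\Pr[S_{i+1}=t]}.$$
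A sum of independent Bernoulli variables has a log-concave distribution, so $q_i$ is nondecreasing.

**The map.** Set a counter $t$ to the $U_0$-quantile of $S_1$. For $i=1,\dots,r$, if $U_i<q_i(t)$, add $i$ to $D$ and decrease $t$ by one. This samples each $X_i$ given $S_1,X_1,\dots,X_{i-1}$, so $D(U)\sim\mathcal D_\rho$. The counter always ends at zero.

Compare two runs that reach the same step with counters $t$ and $t+1$ and use the same remaining coordinates. By monotonicity, they make the same decisions until the second adds a panelist that the first does not. This must happen, since both counters end at zero. Afterwards the runs coincide. So over these steps the second run adds the same panelists as the first, plus exactly one.

**Variation in $U_i$.** As $U_i$ increases, $D$ changes at most once. By the comparison above, the change swaps $i$ for a later panelist $j$. By (1), the variation is at most $w_i+w_j\le2w_i$.

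**Variation in $U_0$.** As $U_0$ increases, $D$ grows one panelist at a time. By (1), the increases of $h_A$ total at most $\sum_iw_i\le1$. Since $h_A\in[0,1]$, the decreases total at most 2. ∎

### A.2 Proof of Lemma 3.3

Use the orthonormal basis $e_0=1$, $e_j(x)=\sqrt2\cos(\pi jx)$ of $L^2(0,1)$. If $\varphi$ has total variation at most $v$, integration by parts gives $|\langle\varphi,e_j\rangle|\le\sqrt2\,v/(\pi j)$ for $j\ge1$. Hence
$$\sum_j\sqrt j\,\langle\varphi,e_j\rangle^2\le\frac{2\zeta(3/2)}{\pi^2}v^2\le v^2.$$

Let $c_\alpha$, for $\alpha\in\mathbb Z_{\ge0}^{r+1}$, be the coefficients of $\bar h_A$ in the product basis. Apply the last inequality in coordinate $i$, integrate over the other coordinates, and use Parseval's identity. This bounds $\sum_\alpha\sqrt{\alpha_i}\,c_\alpha^2$ by 9 for $i=0$, and by $4w_i^2$ for $i\ge1$.

Define $\|\alpha\|=\sum_{i=0}^r(i+1)\sqrt{\alpha_i}$. The influences are sorted and sum to at most one, so $iw_i\le1$. Therefore
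$$\sum_\alpha\|\alpha\|\,c_\alpha^2\le9+8\sum_{i\ge1}iw_i^2\le17.$$
Let $V$ be spanned by the basis functions with $\|\alpha\|\le T$. The squared distance from $\bar h_A$ to $V$ is then at most $17/T$.

It remains to bound the dimension. For $y>0$ we have $\sum_{j\ge0}e^{-y\sqrt j}\le1+\int_0^\infty e^{-y\sqrt x}dx=1+2/y^2$. Thus, for any $\lambda>0$,
$$\dim V\le\sum_\alpha e^{\lambda(T-\|\alpha\|)}\le e^{\lambda T}\prod_{i\ge1}\Big(1+\frac2{\lambda^2i^2}\Big)\le\exp\Big(\lambda T+\frac{\pi\sqrt2}\lambda\Big).$$
The last step uses $\int_0^\infty\ln(1+2/y^2)\,dy=\pi\sqrt2$. Taking $\lambda=2/\sqrt T$ gives $\dim V\le e^{5\sqrt T}$. ∎

## B Supplemental Materials from Section 4

### B.1 Proof of Lemma 4.2

We use two known results.

**Fact B.1** [Spielman 1996]. *There is $\delta_0>0$ such that, for every $b$, some code $\mathrm{Enc}:\{0,1\}^b\to\{0,1\}^\ell$ with $\ell=O(b)$ has relative distance at least $\delta_0$ and an encoding circuit of size $O(b)$.*

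We may assume that each codeword begins with its message.

**Fact B.2** [Dinur 2007, Corollary 9.3, building on Ben-Sasson and Sudan 2008; see also Goldreich and Meir 2007]. *For every $\delta_1>0$ there are constants $q_0,C'$ and $\gamma\in(0,1]$ with the following property. Every circuit of size $Z$ has a $q_0$-CNF formula, over its inputs and $O(Z\log^{C'}Z)$ auxiliary variables, such that:*

- *every accepted input extends to an assignment satisfying all clauses;*
- *if an input differs from every accepted input in more than a $\delta_1$ fraction of positions, every extension violates at least a $\gamma$ fraction of the clauses.*

The original statement uses constraints of constant arity over a constant alphabet. Writing these as clauses changes only the constants.

**Constructing the tests.** For $i\in[d]$, let $\Psi_i$ be a circuit on three $\ell$-bit strings $(c,e,v)$. It accepts if $c=\mathrm{Enc}(\tau)$ and $e=\mathrm{Enc}(x')$ for some $\tau,x'$ with $\Phi(\tau,x')=1$, and every bit of $v$ equals $x'_i$. Here $x'$ is padded with zeros to length $b$. The circuit has size $O(Z)$.

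Apply Fact B.2 to each $\Psi_i$ with $\delta_1=\delta_0/7$. The $d$ formulas share $c$ and $e$ but have separate auxiliary variables. In formula $i$, substitute one variable $x_i$ for every bit of $v$, and give the clauses equal weights summing to $1/d$. Call all these clauses *tests*.

Suppose $c=\mathrm{Enc}(\tau)$. If $\tau$ covers $x$, all tests can be satisfied. If it does not, every assignment violates tests of weight at least $\gamma/d$. Otherwise, each of the $d$ inputs would be within $3\delta_1\ell<\delta_0\ell/2$ positions of an accepted input. These accepted inputs would all encode $\tau$ and the same $x'$, and would have $x'_i=x_i$ for every $i$. This would force $\Phi(\tau,x)=1$.

**Constructing the agents.** Add three variables $\mu_1,\mu_2,g$. Agents represent literals as follows.

- The *input variables* are $\mu_1,\mu_2,x_1,\dots,x_d$. For each, a panelist with dropout probability $1/2$ represents the positive literal, and a helper represents the negative literal.
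- The *free variables* are $g$, the bits of $e$, and the auxiliary variables. For each, two helpers represent the two literals.
- A candidate with description $\tau$ represents all literals of $c$ that are true under $c=\mathrm{Enc}(\tau)$.

There are $J=O(dZ\log^{C'}Z)$ helpers. An input variable is true when its panelist stays. The dropout set is a query at $x$ if $\mu_1$ is true, and a roll call otherwise.

The two agents of an input or free variable form a *block*, and all candidates together form one more block. A set of agents is *consistent* if it has at most one agent from each block. It *satisfies* a clause if it contains a representative of one of the clause's literals.

**Constructing the clauses.** Let $\eta_0=1/(\lceil2/\gamma\rceil d)\le\min\{\gamma/d,1/2\}$. We use three families, of total weight $2+\eta_0$.

1. Each test, with the literals $\neg\mu_1$ and $g$ added, keeps its weight.
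2. The clause $\neg\mu_1\vee\neg g$ has weight $\eta_0$.
3. Each helper has a clause of weight $1/J$. If it represents the literal "$y=\beta$" of a free variable, the clause is $\mu_1\vee(\mu_2\ne\beta)\vee(y=\beta)$. If it represents $\neg y$ for an input variable, the clause is $y\vee\neg y$.

Let $cost_A(D)$ be the least unsatisfied weight over consistent sets $(K\setminus D)\cup R$ with $R\subseteq A$. Since $a>J$, the set $A$ contains a candidate. So every such consistent set extends to a full assignment that agrees with the input variables and has $c=\mathrm{Enc}(\tau)$ for a candidate in $A$.

If $miss_A(D)=1$, this assignment either sets $g$ true or violates tests of weight at least $\gamma/d$. The first two families therefore cost at least $\eta_0\cdot miss_A(D)$.

If $A$ contains all helpers, this cost is attained:

- In a roll call, set all free variables to $\mu_2$, at cost 0.
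- In a covered query, set $g$ false and satisfy the tests, at cost 0.
- In an uncovered query, set $g$ true, at cost $\eta_0$.

If $A$ omits a helper, that helper's clause is unsatisfied with probability at least $1/4$. For a free variable this happens when $(\mu_1,\mu_2)=(0,\beta)$, and for an input variable when its panelist drops out. With $t$ helpers omitted,
$$\mathbb E\,cost_A\ge\frac t{4J}+\eta_0\,\mathbb E\,miss_A\ge\eta_0\Big(\frac t{2J}+\mathbb E\,miss_A\Big).$$
It remains to make $h_A$ a constant multiple of $cost_A$.

**Constructing the quotas.** The weights are rational, so by repeating clauses we may assume they are equal. By repeating literals, give every clause exactly $q$ literals, where $q$ is a constant. Add $a+1$ panelists who always drop out, and call one of them $\bot$. For each clause, create $q+1$ binary features:

- a *clause feature*, whose value 1 is held by $\bot$ and by the representatives of its literals, with quotas $[1,q+1]$;
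- for each of its literals, a *block feature*, whose value 1 is held by the block of that literal's variable, with quotas $[0,1]$.

All other agents have value 0, which always has quotas $[0,k]$. The panel satisfies these quotas. Every possible dropout set has $|D|>a$, so the constraint $|R|\le|D|$ and the quotas on value 0 never bind.

Suppose the final panel has two agents from one block. One of them is an alternate, and we remove it. For each clause involving that block, a block feature's term falls by 1, while the clause feature's term rises by at most $1/(q+1)$. No other term rises. Hence some optimal final panel is consistent.

For a consistent panel, each unsatisfied clause contributes $1/(q+1)$ and nothing else contributes. There are $2(q+1)$ groups per clause, so
$$h_A(D)=\frac{cost_A(D)}{2(q+1)^2(2+\eta_0)}.$$
The lemma follows with $\eta=\eta_0/\big(2(q+1)^2(2+\eta_0)\big)$. ∎

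### B.2 Proof of Lemma 4.3

The values of a random polynomial of degree less than $2p$ are uniform and $2p$-wise independent. Moments of order at most $2p$ can therefore be computed as if the values were fully independent.

**Densities.** By symmetrization and Khintchine's inequality, the $2p$-th central moment of a candidate's density is at most $(8p/|Y|)^p$. Recall that $p\le a$, $\theta\ge\varepsilon$ and $|Y|\ge(a/\varepsilon)^6$. A deviation greater than $\theta/4$ thus has probability at most
$$\big(128p/(\theta^2|Y|)\big)^p\le a^{-2p}.$$
A union bound over at most $a3^p$ polynomials proves part 1.

**Favorable addresses.** At most $a/4$ addresses carry more than $m$ scenarios, so at least $a/4$ of our $M$ addresses carry at most $m$. Fix such an address $z$. If $W_z=0$, it is favorable. Otherwise let $\nu(y)$ be the weight of queries at $(z,y)$.

For any random $P$, the weight of $\{y:P(y)<|Y|/2\}$ is symmetric about $W_z/2$, because adding a constant to $P$ can flip the top bit of every value. For the special candidate, this weight is at most $W_z/2$ with probability at least $1/2$. The rest of its covered weight has mean $\theta W_z$, so it exceeds $4\theta W_z$ with probability at most $1/4$. The special candidate therefore meets its condition with probability at least $1/4$.

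An ordinary candidate covers weight $(W_z+X)/2$, where $X=\sum_y\nu(y)\sigma_y$ and the signs $\sigma_y$ are $2p$-wise independent. The norm $\|X\|_p$ is a convex and symmetric function of the at most $m$ weights. So, for independent signs $\sigma_1,\dots,\sigma_m$,
$$\|X\|_p\ge\frac{W_z}m\,\|\sigma_1+\dots+\sigma_m\|_p.$$
Count the terms of the $p$-th moment in which each index that appears does so exactly twice. Since $m\ge p$, there are at least $(p-1)!!\,(m/2)^{p/2}\ge(pm/4e)^{p/2}$ of them. Hence
$$\|X\|_p\ge\tfrac14W_z\sqrt{p/m}\ge20\,\theta W_z.$$

Bonami's hypercontractive inequality gives $\|X\|_{2p}\le\sqrt{(2p-1)/(p-1)}\,\|X\|_p\le\sqrt3\,\|X\|_p$. Applying the Paley–Zygmund inequality to $X^p$, and using the symmetry of $X$,
$$\Pr[X\ge10\,\theta W_z]\ \ge\ \tfrac12(1-2^{-p})^2\,3^{-p}\ \ge\ \frac1{32B}.$$
So one of the $B$ independent ordinary candidates meets its condition with probability at least $1-e^{-1/32}\ge1/33$.

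The address is therefore favorable with probability at least $1/132$, independently across addresses. The expected number of favorable addresses is at least $a/528$, and a Chernoff bound proves part 2. ∎
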